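\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tx}{\tilde x}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{The Limit Law of the Effective Width\\ in Multivariate ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of neurons that survive when a wide two-layer ReLU network is trained by noisy SGD with weight decay on $M$ random samples in $\R^d$. Liang, Jacobs and Mont\'ufar bounded this effective width by $O(M^d)$. We determine its limit law when the population problem has a non-degenerate solution with $r$ neurons. As $M\to\infty$, the effective width converges in distribution to a random variable with values between $r$ and $(d+1)r$. Each population neuron is replaced by a simplex of directions on the scale $1/M$, and this simplex converges to a face of the convex envelope of a Poisson hyperplane potential. If the residual along each population kink has the sign of the output weight, the limiting number of extra neurons is a sum of $rd$ independent Bernoulli variables with explicit parameters. A second such law, independent of the shape of the noise, emerges when the label noise is large compared with the weight decay. If the weight decay is then sent to zero and non-degeneracy holds uniformly, every population neuron is learned exactly $d+1$ times.
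\end{abstract}

\section{Introduction}

A neural network trained with weight decay often uses far fewer neurons than it has. The input weights gather along a few directions, and the trained model coincides with a narrow network. The width of that narrow network is a basic measure of what training has selected.

\citet{liang2026} proved such a collapse for two-layer ReLU networks trained by noisy stochastic gradient descent (SGD) in the mean-field regime. At vanishing temperature, the learned function has at most $2\mathcal P-1$ kink hyperplanes, where $\mathcal P$ counts the linear dichotomies of the training inputs. For $M$ generic inputs in $\R^d$, this bound has order $M^d$, however simple the target is. They ask for a finer description of the learned features, and whether the bound improves for structured data. We take up the following question: \emph{When the training set is a large random sample, how many neurons are learned, and how are they arranged?}

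\paragraph{Main Contributions}
We assume that the population version of the training problem has a non-degenerate solution with $r$ neurons. One might expect a large sample to produce $r$ neurons as well. In general it does not.
\begin{itemize}
\item In Theorem~\ref{thm:main}, we show that each population neuron is replaced by a cluster of at most $d+1$ neurons. The sizes and rescaled shapes of the clusters, and the numbers of training inputs on their kinks, converge jointly in distribution. Under Gaussian label noise, every neuron splits with positive limiting probability.
\item In Theorem~\ref{thm:exact}, we compute the law of the cluster sizes, in every dimension, when the residuals have a definite sign along the kinks. Its generating function is a ratio of two determinants. Every width from $r$ to $(d+1)r$ can have positive probability, so both bounds are sharp.
\item In Theorem~\ref{thm:noise}, we obtain a second determinantal law when the label noise dominates the weight decay. For small weight decay, it concentrates on the width $(d+1)r$.
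\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} sets up the training problem and the limit model. The results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:discussion} and proved in Section~\ref{sec:proof}. The appendices prove the supporting statements.

\section{Related Work}\label{sec:related}

\paragraph{Bounds on the Effective Width}
Building on \citet{mei2018}, \citet{shevchenko2022} showed that noisy SGD selects a function with $O(M)$ knots when $d=1$, and \citet{liang2026} treated all $d$. For the associated total variation problem, some minimizer has at most $M$ neurons, and \citet{dedios2020} and \citet{delgrande2026} bound the width of every minimizer. All these bounds hold for arbitrary data and grow with $M$. \citet{safran2022} obtained an $O(r)$ bound for univariate classification with a teacher of width $r$. We know of no earlier limit law for the width.

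\paragraph{Exact Support Recovery}
For smooth features, \citet{duval2015} showed that a non-degenerate dual certificate makes the number of atoms stable under small perturbations. Our assumption on the population problem is of this type, in the form used by \citet{chizat2022}. For ReLU features, \citet{akiyama2021} recover the exact width of an orthogonal teacher from noiseless labels when the regularization is small enough. \citet{delgrande2026} prove stability of the width for fixed inputs, small noise and small regularization. We instead hold the noise and the regularization fixed and let the sample grow. The nearest analogue of the splitting we find is the doubling of spikes by the Lasso on a thin grid \citep{duval2017}.

\paragraph{Random Convex Envelopes}
Convex envelopes of a paraboloid plus a random field describe inviscid Burgers turbulence and the adhesion model, where their faces correspond to shocks \citep{vergassola1994,bertoin1998,frisch2001}. Our limit model is of this kind. We also borrow the peeling argument of \citet{kim1990}, the weak continuity of Jacobian determinants \citep{dacorogna2008}, and the idea that random weights isolate a minimizer \citep{mulmuley1987}.

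\section{Preliminaries}\label{sec:prelim}

We write $\tx=(x,1)$, $P$ for the law of a sample $(x,y)$, and $P_M$ for the empirical law of the training set. The closed ball of radius $R$ about the origin is $\Ball(R)$. The constants $C$ and $c_0$ are positive and may change from line to line.

\subsection{The Vanishing-Temperature Limit}

\citet{liang2026} use the truncated neuron $a^m(x^\top w^m+b)_+^m$. Here $a^m$ and $w^m$ are projections onto balls of radius $m$, and $(u)_+^m$ is a bounded function that equals $(u)_+$ for $u\le m^2$ and lies in $[0,u]$ otherwise. Let $h_\rho$ be the average of this neuron over a law $\rho$ of $\theta=(a,w,b)$. In the limits of large width, long time and no smoothing, noisy SGD with temperature $\beta^{-1}$ and weight decay $\lambda$ yields the function $h^*_{\beta,\lambda,m}=h_\rho$, where $\rho$ minimizes
\begin{equation}\label{eq:free}
\tfrac12P_M(y-h_\rho)^2+\tfrac\lambda2\int\|\theta\|^2d\rho+\beta^{-1}\int\rho\log\rho .
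\end{equation}
For a signed measure $\mu$ on $\Sp^d$, put
\[
h_\mu(x)=\int(z^\top\tx)_+\,\mu(dz),\qquad J_M(\mu)=\tfrac12P_M(y-h_\mu)^2+\lambda\|\mu\|_{\rm TV}.
\]
The following routine lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:link}
Fix the training set, and let $\beta_n,m_n\to\infty$ and $\lambda_n\to\lambda>0$. Every subsequence of $h^*_{\beta_n,\lambda_n,m_n}$ has a further subsequence converging pointwise to $h_\mu$, for some minimizer $\mu$ of $J_M$.
\end{lemma}

If $J_M$ has a unique minimizer $\hat\mu$, the limit $h^*=h_{\hat\mu}$ therefore exists, and we call the number $K_M$ of atoms of $\hat\mu$ the \emph{effective width}. In any case, all minimizers have the same fitted values, and hence the same certificate
\[
\hat g(z)=\lambda^{-1}P_M\big[(y-h_{\hat\mu})(z^\top\tx)_+\big].
\]
Optimality gives $|\hat g|\le1$ on $\Sp^d$, with $\hat g=\pm1$ on the supports of the positive and negative parts of $\hat\mu$. The \emph{contact set} $\{z\in\Sp^d:|\hat g(z)|=1\}$ is the set called $\hat\Omega^*$ by \citet{liang2026}.

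\subsection{Assumptions on the Data}

\begin{assumption}\label{ass:data}
The samples are i.i.d., and the input lies in a convex body $\X\subset\R^d$. The law $P$ has a density $q(x,y)$, the map $x\mapsto q(x,\cdot)$ is continuous from $\X$ to $L^1(\R)\setminus\{0\}$, and $\sup_x\int y^2q(x,y)\,dy<\infty$.
\end{assumption}

\begin{assumption}\label{ass:pop}
There is a network $h^\circ(x)=\sum_{k=1}^rs_ka_k(z_k^\top\tx)_+$, with $r\ge1$, $s_k=\pm1$, $a_k>0$ and $z_k\in\Sp^d$, with the following properties.
\begin{enumerate}
\item[(i)] The hyperplanes $\Gamma_k=\{x:z_k^\top\tx=0\}$ are distinct and meet the interior of $\X$.
\item[(ii)] Let $e=y-h^\circ(x)$ and $g(z)=\lambda^{-1}P[e\,(z^\top\tx)_+]$. Then $g(z_k)=s_k$ for all $k$, and $1-|g(z)|\ge c_0\min_k\|z-z_k\|^2$ on $\Sp^d$.
\end{enumerate}
\end{assumption}

Item (ii) says that $h^\circ$ solves the population problem and that its certificate is non-degenerate. The regression function itself need not be a finite network.

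Let the columns of $U_k\in\R^{(d+1)\times d}$ be an orthonormal basis of $z_k^\perp$. Seen from the $k$th neuron, a sample has coordinates
\begin{equation}\label{eq:coords}
v=\frac{U_k^\top\tx}{\|U_k^\top\tx\|},\qquad t=-\frac{z_k^\top\tx}{\|U_k^\top\tx\|},\qquad c=\frac{s_ke\,\|U_k^\top\tx\|}{\lambda}.
\end{equation}
The kink of the neuron $z_k+U_ku$ passes through $x$ exactly when $v^\top u=t$. Thus a sample is a hyperplane in $u$-space, carrying a mark $c$. Let $q_k(v,t,c)$ be the density on $\Sp^{d-1}\times\R^2$ obtained from $q$ by this change of variables, and define
\[
\nu_k(dv,dc)=q_k(v,0,c)\,dv\,dc,\qquad H_k=I_d-\int c\,vv^\top d\nu_k .
\]
Next let $\phi(x)=(s_k\one\{z_k^\top\tx>0\}\,\tx)_{k\le r}\in\R^{r(d+1)}$, $G=P[\phi\phi^\top]$ and $U=\diag(U_k)$. Our formulas involve the $rd\times rd$ matrices
\[
A=\diag(a_kI_d),\qquad B=\lambda U^\top G^{-1}U,\qquad H=\diag(H_k),\qquad T=A+BH .
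\]
Lemma~\ref{lem:basic} shows that $G$ and $H$ are positive definite. Since $T=(AH^{-1}+B)H$, we have $\det T\ge\det A>0$.

\subsection{The Poisson Hyperplane Potential}

Let $\omega=(\omega_1,\dots,\omega_r)$, with law $\mathbb P$, consist of independent Poisson processes of marked hyperplanes $(v,t,c)$ with intensities $\nu_k(dv,dc)\,dt$. The \emph{potential} of $\omega_k$ is
\begin{equation}\label{eq:V}
V_k(u)=\tfrac12\|u\|^2-\sum_{(v,t,c)\in\omega_k}c\,\psi(v^\top u,t),\qquad \psi(s,t)=(s-t)_+-\one\{t<0\}(s-t).
\end{equation}
The number $\psi(v^\top u,t)$ is the distance from $u$ to the hyperplane if the hyperplane separates $u$ from $0$, and is zero otherwise. The potential grows quadratically by Lemma~\ref{lem:growth}.

Let $\cC_k(p_k)$ be the set of minimizers of $V_k(u)-p_k^\top u$. Its convex hull is a face of the convex envelope of $V_k$, and equals the subdifferential $\partial V_k^*(p_k)$ of the Legendre transform. For $\zeta\in\R^{rd}$, consider the system
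\begin{equation}\label{eq:system}
A\bar u+Bp=\zeta,\qquad \bar u_k\in\conv\cC_k(p_k),\quad k=1,\dots,r .
\end{equation}
It says that $p$ minimizes the strongly convex function $\sum_ka_kV_k^*(p_k)+\frac12p^\top Bp-\zeta^\top p$. So it has a unique solution $(\bar u,p)$, which is Lipschitz in $\zeta$. The limit law is
\begin{equation}\label{eq:Q}
\Q(d\omega,d\zeta)=\frac{\one\{\bar u\in[0,1)^{rd}\}}{\det T}\,\mathbb P(d\omega)\,d\zeta .
\end{equation}
It describes the faces selected by a value of $\zeta$ spread uniformly over a very large region.

We show in Section~\ref{sec:proof} that $\Q$ is a probability measure and that, $\Q$-almost surely, $\cC_k(p_k)$ is an affinely independent set $\{u_{ki}\}_i$ with $\bar u_k=\sum_i\pi_{ki}u_{ki}$ for positive weights summing to one. Let $N_k$ be the number of these points and let $\kappa_k=\sum_i\pi_{ki}\delta_{u_{ki}-\bar u_k}$. Let $Z_k$ be the number of incidences between these points and the hyperplanes of $\omega_k$.

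\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:data} and~\ref{ass:pop} are in force throughout.

\subsection{Convergence of the Effective Width}

\begin{theorem}[Limit Law of the Learned Neurons]\label{thm:main}
With probability tending to one as $M\to\infty$, the functional $J_M$ has a unique minimizer, its support is the whole contact set, and
\begin{equation}\label{eq:rep}
h^*(x)=\sum_{k=1}^rs_k\hat a_k\int\big((z_k+U_ku/M)^\top\tx\big)_+\,\hat\pi_k(du),
\end{equation}
where $\hat\pi_k$ is a probability measure with $\hat N_k\le d+1$ affinely independent atoms. We have $\hat a_k\to a_k$ in probability, and the mean $\hat u_k$ of $\hat\pi_k$ is $O_P(\sqrt M)$.

Let $\hat\kappa_k$ be $\hat\pi_k$ translated to have mean zero. Let $\hat Z_k$ be the number of incidences between the training inputs and the kinks of these $\hat N_k$ neurons. Then
\[
(\hat N_k,\hat Z_k,\hat\kappa_k)_{k\le r}\ \xrightarrow{\ d\ }\ (N_k,Z_k,\kappa_k)_{k\le r}\quad\text{under }\Q,
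\]
with the weak topology on measures. In particular,
\[
K_M\ \xrightarrow{\ d\ }\ K=N_1+\dots+N_r\in\{r,\dots,(d+1)r\}.
\]
Moreover, $\Q(N_k\ge2)>0$ if and only if $\nu_k(c>0)>0$.
\end{theorem}

The neurons in \eqref{eq:rep} have distinct kinks, so $K_M$ is also the number of kink hyperplanes of $h^*$. In the language of \citet{liang2026}, $\hat Z_k$ counts the zeros in the ternary activation patterns of the $k$th cluster. The condition $\nu_k(c>0)>0$ holds for additive Gaussian noise of any positive variance. In that case the probability of recovering the population width does not tend to one.

\subsection{Exact Laws for Residuals of One Sign}

For real $\tau_1,\dots,\tau_r$, write $S=\diag(\tau_kI_d)$.

\begin{theorem}[Determinantal Laws]\label{thm:exact}
\begin{enumerate}
\item[(i)] Suppose that $c>0$ holds $\nu_k$-almost everywhere for every $k$. Then
\[
\E_\Q\prod_k\tau_k^{N_k-1}=\frac{\det\big(T+(S-I)A(I-H)\big)}{\det T}.
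\]
Hence $K-r$ is distributed as a sum of $rd$ independent Bernoulli variables. Their parameters are the eigenvalues of $T^{-1}A(I-H)$, which lie in $(0,1)$.
\item[(ii)] Suppose that $c<0$ holds $\nu_k$-almost everywhere for every $k$. Then $K=r$ almost surely, and
\[
\E_\Q\prod_k\tau_k^{Z_k}=\frac{\det\big(T+B(S-I)(H-I)\big)}{\det T}.
\]
\end{enumerate}
\end{theorem}

When $r=1$, the residual on $\Gamma_1$ is the label itself. So (i) applies whenever $r=1$ and the labels are positive.

\subsection{Large Noise and Small Weight Decay}

Now let $y=f(x)+\varsigma e_0$, where $e_0$ is independent of $x$, centered and of finite variance, and has a bounded density. Consider a sequence of such problems in which $r$ and the laws of $x$ and $e_0$ are fixed. We call the sequence \emph{uniformly non-degenerate} if the $z_k$ converge to directions satisfying Assumption~\ref{ass:pop}(i), and if $\lambda$, $A^{\pm1}$, $H^{\pm1}$ and $\|f-h^\circ\|_\infty/\varsigma$ stay bounded. This is automatic when $\varsigma\to\infty$ and nothing else changes.

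\begin{theorem}[Universal Law]\label{thm:noise}
Along a uniformly non-degenerate sequence with $\varsigma/\lambda\to\infty$,
\[
\E_\Q\prod_k\tau_k^{N_k-1}=\frac{\det(SA+BH)}{\det(A+BH)}+o(1).
\]
Thus $K-r$ is asymptotically a sum of $rd$ independent Bernoulli variables whose parameters are the eigenvalues of $T^{-1}A$. If also $\lambda\to0$, then along the sequence
\[
\lim_{M\to\infty}\Pr\big(K_M=(d+1)r\big)\longrightarrow1 .
\]
\end{theorem}

The following teacher networks satisfy the hypotheses. The proof is in Appendix~\ref{app:basic}.

\begin{proposition}[Examples]\label{prop:example}
Let $\mathcal G$ be the trivial group, with $r=1$ and $d$ arbitrary, or the group of $r$ rotations of the plane, with $d=2$. Let $x$ be uniform on a sufficiently large centered ball. For $z=(w,b)$ put $\Phi_z(x)=\sum_{\gamma\in\mathcal G}(x^\top\gamma w+b)_+$, and let $z_1$ maximize $\|\Phi_z\|_{L^2(P)}$ on $\Sp^d$.

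For the teacher $f=\Phi_{z_1}$ and fixed $\varsigma>0$, Assumption~\ref{ass:pop} holds for all small $\lambda$, and the family is uniformly non-degenerate as $\lambda\to0$. When $r=1$, each case of Theorem~\ref{thm:exact} is realized by labels uniformly close to $f$.
\end{proposition}

\section{Discussion of the Main Results}\label{sec:discussion}

\paragraph{The Role of the ReLU Kink}
Over an angle $\delta$, the population certificate bends by order $\delta^2$. About $M\delta$ samples change their activation over this angle, and they cause a nonlinear fluctuation of order $M^{-1/2}\delta^{3/2}$. The two effects balance at $\delta=1/M$, where boundedly many samples are involved. This explains the Poisson limit. For a smooth activation, the fluctuation would have order $M^{-1/2}\delta^2$ and would never compete with the curvature.

\paragraph{The Role of the Residual Sign}
A sample with $c<0$ gives the potential a convex crease, which can hold the kink of a neuron on that training input. A sample with $c>0$ gives a concave crease, which can separate two neurons of a cluster. \citet{liang2026} observed on two-point data that kinks may or may not pass through training inputs. Theorem~\ref{thm:main} gives the limiting frequency of both outcomes.

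\paragraph{Comparison with \citet{liang2026}}
Their bound of order $M^d$ holds for every training set. Under our assumptions it is replaced by the sharp bound $(d+1)r$ and by a limit law. We also obtain, with high probability, the existence of the vanishing-temperature limit of the solution function.

\paragraph{Comparison with Exact Recovery}
Theorem~\ref{thm:noise} is consistent with \citet{akiyama2021} and \citet{delgrande2026}, whose labels are noiseless or have small noise. With a fixed noise level, and with $M\to\infty$ taken first, small weight decay leads to the largest width that Theorem~\ref{thm:main} allows.

\section{Proof of the Main Results}\label{sec:proof}

Sections~\ref{sec:faces} and~\ref{sec:jac} analyze the limit model and prove Theorem~\ref{thm:exact}. Section~\ref{sec:large} treats large noise. Section~\ref{sec:conv} connects the model to the trained network.

We write $\Q_0$ for the measure \eqref{eq:Q} with $A=B=I$. In that case the system \eqref{eq:system} decouples over $k$, and we call its parameter $\eta=\bar u+p$. The maps $\eta\mapsto\bar u$ and $\eta\mapsto p$ are proximal maps, hence gradients of convex functions. So $D=\partial\bar u/\partial\eta$ exists almost everywhere, is symmetric and block diagonal, and satisfies $0\preceq D\preceq I$.

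\subsection{Geometry of the Selected Face}\label{sec:faces}

Fix $k$ and drop it from the notation. The $j$th term of the sum in \eqref{eq:V} vanishes on the side of its hyperplane that contains $0$. On the other side it equals an affine function $\ell_j(u)=m_j^\top u-b_j$. Almost surely, hyperplanes with a common point have linearly independent normals. A hyperplane through a point $u_i\in\cC(p)$ must then have $c<0$, since otherwise $V$ would have a concave corner at $u_i$ along a line contained in the other hyperplanes through $u_i$. The first-order condition is
\begin{equation}\label{eq:foc}
u_i=p+\sum_j\theta_{ij}m_j .
\end{equation}
Here $\theta_{ij}\in[0,1]$ if hyperplane $j$ contains $u_i$. Otherwise $\theta_{ij}\in\{0,1\}$ indicates whether it separates $u_i$ from $0$.

We call a solution \emph{regular} if $\cC(p)$ is affinely independent, $\bar u=\sum_i\pi_iu_i$ lies in the relative interior of its hull, and $0<\theta_{ij}<1$ whenever hyperplane $j$ contains $u_i$. Let $\Pi$ be the orthogonal projection onto the span of the differences $u_i-u_{i'}$. Let $\Pi_i$ be the orthogonal projection onto the directions parallel to all hyperplanes through $u_i$.

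\begin{proposition}[Regularity]\label{prop:regular}
For almost every $(\omega,\eta)$ the solution is regular, and
\begin{equation}\label{eq:D}
D=\Pi+W(I+W)^{-1},\qquad W=(I-\Pi)\Big(\sum_i\pi_i\Pi_i\Big)(I-\Pi).
\end{equation}
In particular, $D\Pi=\Pi$, $D\succeq\Pi$ and $\tr(D-\Pi)=\sum_i\pi_i\tr(\Pi_i(I-D))$.
\end{proposition}

The proof is in Appendix~\ref{app:regular}.

\subsection{Averages of Jacobian Determinants}\label{sec:jac}

The following estimate is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:growth}
Let $V$ be the potential of a Poisson process, or of finitely many i.i.d.\ triples, with $\E\sum c^2\one\{|t|\le R\}\le\sigma^2R$ for all $R>0$. Then, for every $L>0$,
\[
\E\sup_u\frac{|V(u)-\E V(u)|}{L^2+\|u\|^2}\le C_d\,\sigma L^{-1/2}.
\]
\end{lemma}

In the Poisson model, $\E V_k(u)=\frac12u^\top H_ku$. If the supremum in the lemma is at most a small number $\epsilon$, then comparing $u\in\cC_k(p_k)$ with $H_k^{-1}p_k$ gives
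\begin{equation}\label{eq:macro}
\|u-H_k^{-1}p_k\|\le C\sqrt\epsilon\,(L+\|p_k\|).
\end{equation}

To \emph{recenter} at $n\in\mathbb Z^{rd}$ is to replace each $(v,t,c)\in\omega_k$ by $(v,t-v^\top n_k,c)$, and $\zeta$ by $\zeta-An-B\nabla V(n)$, where $\nabla V(n)=(\nabla V_k(n_k))_k$. The potentials become $V_k(n_k+u)-V_k(n_k)-\nabla V_k(n_k)^\top u$, and the solution becomes $(\bar u-n,\,p-\nabla V(n))$. Recentering preserves $\mathbb P(d\omega)\,d\zeta$. Thus, for a function $F$ that is invariant under recentering and an integer $L\ge1$,
\begin{equation}\label{eq:cube}
\E\int F\,\one\{\bar u\in[0,L)^{rd}\}\,d\eta=L^{rd}\det(I+H)\,\E_{\Q_0}F .
\end{equation}

\begin{proposition}[Determinant Identity]\label{prop:det}
For all $rd\times rd$ matrices $S_1$ and $S_2$,
\begin{equation}\label{eq:null}
\det(I+H)\,\E_{\Q_0}\det\big(S_1D+S_2(I-D)\big)=\det(S_1+S_2H).
\end{equation}
As laws of $(\omega,\bar u,p)$, the measures $\Q$ and $\Q_0$ are equivalent probability measures, and
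\begin{equation}\label{eq:tilt}
\frac{d\Q}{d\Q_0}=\frac{\det(I+H)}{\det T}\,\det\big(AD+B(I-D)\big).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth} and \eqref{eq:macro}, almost surely $\bar u(\eta)=(I+H)^{-1}\eta+o(\|\eta\|)$. So the set $\{\eta:\bar u\in[0,L)^{rd}\}$ differs from $(I+H)[0,L)^{rd}$ by a volume $o(L^{rd})$. The volumes of the sets $\{\eta:\bar u\in n+[0,1)^{rd}\}$ form a stationary nonnegative field on $\mathbb Z^{rd}$, whose averages over cubes thus tend to $\det(I+H)$. The multiparameter ergodic theorem, applied first to truncations, shows that the field is integrable and that the averages converge in $L^1$. In particular they are uniformly integrable.

The maps $\eta\mapsto L^{-1}(S_1\bar u+S_2p)(L\eta)$ are uniformly Lipschitz and converge locally uniformly to the linear map $(S_1+S_2H)(I+H)^{-1}$. Under such convergence, Jacobian determinants converge weakly-$*$ in $L^\infty$ \citep[Chapter~8]{dacorogna2008}. Dividing \eqref{eq:cube} by $L^{rd}$ and letting $L\to\infty$ proves \eqref{eq:null}.

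The map $\eta\mapsto\zeta=A\bar u+Bp$ is a bi-Lipschitz bijection with Jacobian matrix $AD+B(I-D)$. When $D\prec I$, this is the product of the positive definite matrices $AD(I-D)^{-1}+B$ and $I-D$. By continuity, its determinant is never negative. Changing variables gives \eqref{eq:tilt} and the equivalence. Both total masses equal one by \eqref{eq:null}.
\end{proof}

From now on $\Pi$ also denotes the block diagonal matrix of the $r$ face projections. Then $\prod_k\tau_k^{N_k-1}=\det(I+(S-I)\Pi)$. Since $D\Pi=\Pi$, multiplying by \eqref{eq:tilt} gives
\begin{equation}\label{eq:gen}
\E_\Q\prod_k\tau_k^{N_k-1}=\frac{\det(I+H)}{\det T}\,\E_{\Q_0}\det\big(AD+B(I-D)+(S-I)A\Pi\big).
\end{equation}
By \eqref{eq:null}, this can be evaluated whenever $\Pi$ is an affine function of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In case (i), no hyperplane contains a minimizer. So $W=I-\Pi$, and \eqref{eq:D} gives $\Pi=D-(I-D)$. The formula follows from \eqref{eq:gen} and \eqref{eq:null}. The matrix $T^{-1}A(I-H)$ is similar to $(AH^{-1}+B)^{-1}(AH^{-1}-A)$. Since $H\prec I$, its eigenvalues $\alpha_i$ lie in $(0,1)$. For $S=\tau I$ the formula becomes $\prod_i(1-\alpha_i+\alpha_i\tau)$.

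In case (ii), each $V_k$ is strictly convex, so $N_k=1$. By \eqref{eq:D}, the $k$th block of $I-2D$ is a projection of rank $Z_k$, and $D(I-2D)=0$. Therefore $\prod_k\tau_k^{Z_k}=\det(I+(S-I)(I-2D))$, and
\[
\big(AD+B(I-D)\big)\big(I+(S-I)(I-2D)\big)=AD+B(I-D)+B(S-I)\big((I-D)-D\big).
\]
Now apply \eqref{eq:tilt} and \eqref{eq:null}.
\end{proof}

\subsection{The Large-Noise Limit}\label{sec:large}

With marks of both signs, $\Pi$ is not an affine function of $D$. For large marks it nearly is, because the minimizers are then held at vertices of the hyperplane arrangement.

\begin{proposition}\label{prop:rigid}
Under the hypotheses of Theorem~\ref{thm:noise}, $\E_{\Q_0}\tr(D-\Pi)\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The matrix $G^{-1}$ stays bounded, so $B=O(\lambda)$. Since $D\succeq\Pi$ and $\det T\ge\det A$, Proposition~\ref{prop:rigid} lets us replace $\Pi$ by $D$ in \eqref{eq:gen} at a cost $o(1)$. Then \eqref{eq:null} gives the formula. The matrix $T^{-1}A$ is similar to $(AH^{-1}+B)^{-1}AH^{-1}$, so its eigenvalues lie in $(0,1)$. If $\lambda\to0$, the generating function tends to $\prod_k\tau_k^d$, and the last claim follows from Theorem~\ref{thm:main}.
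\end{proof}

\subsection{From the Sample to the Poisson Model}\label{sec:conv}

In the variable $u$ of \eqref{eq:rep}, a cluster has size of order one, but its position fluctuates on the scale $\sqrt M$ and depends on the hyperplanes around it. Errors of order one in the optimality conditions therefore change the cluster. We show that these errors are essentially determined by the first $M'=M-\lfloor\log M\rfloor$ samples, and that the remaining samples average them out.

Let $(v_{kj},t_{kj},c_{kj})$ be the coordinates \eqref{eq:coords} of the $j$th sample. Let $\omega_k^M$ consist of the triples $(v_{kj},Mt_{kj},c_{kj})$, $j\le M'$, whose hyperplanes meet the \emph{window} $\Ball(M^{3/5})$. Let $V_k^M$ be the potential of $\omega_k^M$ on the window, and $+\infty$ outside it.

\begin{proposition}[Reduction]\label{prop:reduce}
Let $\hat\mu$ minimize $J_M$. With probability tending to one, the contact set consists of the directions of $z_k+U_ku/M$ for $u$ in a subset $\hat\cC_k$ of the window, $k\le r$, with $\hat g=s_k$ there. Thus $h_{\hat\mu}$ has the form \eqref{eq:rep} with $\hat\pi_k$ carried by $\hat\cC_k$. There are random vectors $\zeta_M,\tilde p$ and functions $E_k$ such that:
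\begin{enumerate}
\item[(i)] $\hat a_k\to a_k$ in probability, and $\hat\cC_k$ lies within $o_P(\sqrt M)$ of $(T^{-1}\zeta_M)_k$.
\item[(ii)] $\hat\cC_k$ is the set of minimizers of $V_k^M(u)+E_k(u)-\tilde p_k^\top u$, and $A\hat u+B\tilde p=\zeta_M+o_P(1)$.
\item[(iii)] $E_k$ has Lipschitz constant $o_P(1)$ on any ball of radius $o_P(\sqrt M)$ about $(T^{-1}\zeta_M)_k$. On the window, $V_k^M+E_k$ is a smooth strictly convex function plus a linear combination of the functions $\psi(v^\top u,t)$ with $(v,t,c)\in\omega_k^M$.
\item[(iv)] The law of $(\omega^M,\zeta_M/\sqrt M)$ is within $o(1)$, in total variation, of the product of the law of $\omega^M$ and a fixed non-degenerate Gaussian.
\end{enumerate}
\end{proposition}

Call a problem \eqref{eq:system} \emph{$C_0$-confined} if $\|\zeta\|\le C_0$, $V_k(0)=0$ and $V_k(u)\ge\frac18u^\top H_ku-C_0$ for all $u$ and $k$. In that case every $u\in\cC_k(p_k)$ satisfies $\frac18u^\top H_ku-C_0\le p_k^\top u$. Hence $p^\top Bp\le p^\top\zeta+C_0\sum_ka_k$, and both $p$ and the sets $\cC_k(p_k)$ are bounded in terms of $C_0$. Consequently, two $C_0$-confined problems with the same $\zeta$ have the same solution if their potentials agree on a sufficiently large ball.

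\begin{proposition}[The View from the Solution]\label{prop:palm}
Solve \eqref{eq:system} for $(V^M,\zeta_M)$. Let $n$ be the coordinatewise integer part of $\bar u$, and let $(\omega',\zeta')$ be the problem recentered at $n$. For every $\epsilon>0$ there is $C_0$ with the following property. For every large fixed $R$ and all large $M$, one can couple $(\omega',\zeta')$ with $(\omega,\zeta)\sim\Q$ so that, with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(i)] both problems are $C_0$-confined, and $\zeta'=\zeta$;
\item[(ii)] $\omega'$ and $\omega$ have the same marked hyperplanes meeting $\Ball(R)$;
\item[(iii)] $\|n-T^{-1}\zeta_M\|\le\delta_M\sqrt M$, for a deterministic sequence $\delta_M\to0$.
\end{enumerate}
\end{proposition}

These propositions are proved in Appendices~\ref{app:reduce} and~\ref{app:palm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:palm}, and recenter the conditions of Proposition~\ref{prop:reduce}(ii) at $n$, normalizing $E_k(0)=0$. On a ball containing $\hat\cC_k$ and $\Ball(R)$, the Lipschitz constant of $E_k$ is $o_P(1)$. The bounds for confined problems persist under such a perturbation. So, for large $R$, the sets $\hat\cC_k$ lie in $\Ball(R)$ and $\tilde p$ is bounded. The trained network therefore solves a perturbation of size $o_P(1)$ of the problem $(\omega,\zeta)$. That problem is regular by Propositions~\ref{prop:regular} and~\ref{prop:det}.

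Fix a regular problem and let the size of the perturbation tend to zero. Every limit point of $(\hat u,\tilde p)$ solves \eqref{eq:system}, so $(\hat u,\tilde p)\to(\bar u,p)$. Every point of $\hat\cC_k$ approaches $\cC_k(p_k)$. Every vertex $u_{ki}$ is approached, because $\bar u_k$ is not in the hull of the other vertices.

Near $u_{ki}$, all creases of $V_k$ are convex, and $E_k$ changes their coefficients by $o(1)$. By Proposition~\ref{prop:reduce}(iii), $V_k+E_k$ is strictly convex there. So exactly one point of $\hat\cC_k$ lies near $u_{ki}$. This point lies on the same hyperplanes as $u_{ki}$. Indeed, $0<\theta_{ij}<1$ implies that moving toward hyperplane $j$, parallel to the others, lowers the objective at a rate bounded away from zero.

For small perturbations, $\hat\cC_k$ is therefore affinely independent, the weights converge to the positive numbers $\pi_{ki}$, and $(\hat N_k,\hat Z_k)=(N_k,Z_k)$. The last $M-M'$ samples add no incidences, since their hyperplanes miss the windows with high probability. As $\epsilon$ is arbitrary, this proves the convergence in distribution.

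At a sample whose hyperplanes miss the windows, any minimizer has fitted value $\phi(x_j)^\top(\hat a_k(z_k+U_k\hat u_k/M))_k$. These vectors $\phi(x_j)$ span $\R^{r(d+1)}$ with high probability. So the fitted values determine $\hat a_k$ and $\hat u_k$, and affine independence determines $\hat\pi_k$. This proves uniqueness.

If $\nu_k(c>0)=0$, then $V_k$ is strictly convex and $N_k=1$. Otherwise $V_k$ almost surely has a concave crease, so it exceeds its convex envelope on a nonempty open set. When $\bar u_k$ lies in that set, $N_k\ge2$. The map $\eta_k\mapsto\bar u_k$ is continuous and onto, so this happens on a set of positive Lebesgue measure. Recentering gives $\Q_0(N_k\ge2)>0$, and hence $\Q(N_k\ge2)>0$.
\end{proof}

\section{Conclusion}

When the population solution is sparse and non-degenerate, the effective width has a bounded limit law as the sample grows. A law of large numbers fixes the positions of the clusters, while the number of neurons in each cluster is decided by the few samples that lie near its kinks.

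\paragraph{Limitations}
The sample size tends to infinity after the mean-field and vanishing-temperature limits, with $d$ and $\lambda$ fixed. Theorem~\ref{thm:noise} takes a further limit after that. We do not cover noiseless labels, unbounded inputs, or population solutions with infinitely many neurons.

\paragraph{Future work}
For noise of moderate size and both signs, the law \eqref{eq:Q} is identified but we have no closed form for it. It would also be useful to know how fast $\lambda$ may decrease with $M$ before the width exceeds $(d+1)r$.

\appendix
\section*{Appendix}

The appendix has five parts.
\begin{itemize}
\item Appendix~\ref{app:basic}: Technical Lemmas and Examples
\item Appendix~\ref{app:regular}: Proof of Proposition~\ref{prop:regular}
\item Appendix~\ref{app:rigid}: Proof of Proposition~\ref{prop:rigid}
\item Appendix~\ref{app:reduce}: Proof of Proposition~\ref{prop:reduce}
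\item Appendix~\ref{app:palm}: Proof of Proposition~\ref{prop:palm}
\end{itemize}

\section{Technical Lemmas and Examples}\label{app:basic}

We use two classical results. First, for a VC-subgraph class with envelope $\bar F$ and i.i.d.\ variables $X_j$,
\begin{equation}\label{eq:vc}
\E\sup_F\Big|\sum_{j\le N}\big(F(X_j)-\E F(X_j)\big)\Big|\le C\big(N\,\E\bar F(X_1)^2\big)^{1/2},
\end{equation}
where $C$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{vaart1996}. The classes below are semialgebraic of bounded complexity, hence VC-subgraph.

The second is Prokhorov's theorem. Suppose that i.i.d.\ random vectors have finite variance, and that some convolution power of their law has a nonzero absolutely continuous part. Then their centered and normalized sums converge in total variation to a non-degenerate Gaussian \citep[see][]{bally2016}.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
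Let $\rho_n$ be the minimizers of \eqref{eq:free}. Represent a minimizer $\mu$ of $J_M$ by neurons with $a^2=\|(w,b)\|^2=\|\mu\|_{\rm TV}$, and mollify their law. On the training inputs the truncation is eventually inactive, so the upper limit of the minimal free energies is at most $\min J_M$. Since $\int\rho\log\rho\ge-C-\int\|\theta\|^2d\rho$, the second moments of $\rho_n$ are bounded, and the entropy terms have nonnegative lower limit.

Let $\mu_n$ be the image of $a^m\|(w^m,b)\|\,\rho_n$ under the direction of $(w^m,b)$, where $m=m_n$. Then $\|\mu_n\|_{\rm TV}\le\frac12\int\|\theta\|^2d\rho_n$. For $m\ge2\|x\|$, the cap on the activation acts only when $b>m^2/2$, and it changes the neuron by at most $2mb\le4b^2/m$. Hence $h_{\rho_n}(x)-h_{\mu_n}(x)\to0$. Any weak-$*$ limit point of $(\mu_n)$ minimizes $J_M$, by lower semicontinuity.
\end{proof}

\begin{lemma}\label{lem:basic}
The matrices $G$ and $H_k$ are positive definite, and $P[e\phi]=\lambda\mathbf z$, where $\mathbf z=(z_k)_k$. Moreover, $\int(1+c^2)q_k(v,t,c)\,dc$ is bounded over all $v$ and $|t|\le1$, and
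\begin{equation}\label{eq:cont}
\lim_{\delta\to0}\int\sup_{|t|\le\delta}\int(1+|c|)\,|q_k(v,t,c)-q_k(v,0,c)|\,dc\,dv=0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\phi^\top\alpha=0$ almost everywhere on $\X$. Across a generic point of $\Gamma_k$, the affine expression for $\phi^\top\alpha$ changes by $\pm\alpha_k^\top\tx$. So $\alpha_k=0$, which gives $G\succ0$.

The map $x\mapsto(v,t)$ is a diffeomorphism near the compact set $\X\cap\{|t|\le1\}$. This gives the moment bound. By convexity, $\partial\X\cap\Gamma_k$ is null in $\Gamma_k$. Hence, for almost every $v$, the map $t\mapsto q_k(v,t,\cdot)\in L^1$ is continuous at $0$. The moment bound and dominated convergence give \eqref{eq:cont}.

Finally,
\[
s_kg(z_k+U_ku)=\lambda^{-1}P[e\phi]_k^\top(z_k+U_ku)+P[c\,\psi(v^\top u,t)],
\]
and the last term is $\frac12u^\top(I-H_k)u+o(\|u\|^2)$ by \eqref{eq:cont}. By Assumption~\ref{ass:pop}(ii), the left side equals $1$ at $u=0$ and is at most $\sqrt{1+\|u\|^2}-c_0\|u\|^2$ nearby. Comparing the two expansions gives the remaining claims.
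\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $\|u\|\le R$, the functions $c\,\psi(v^\top u,t)$ have envelope $R|c|\one\{|t|\le R\}$. So \eqref{eq:vc} gives $\E\sup_{\Ball(R)}|V-\E V|\le C\sigma R^{3/2}$. In the Poisson case we condition on the number of triples with $|t|\le R$. The fluctuation of that number contributes at most a further $\sigma R^{3/2}$. Now divide by $R^2$ and sum over $R=2^iL$, $i\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Norms and inner products of functions are those of $L^2(P)$. If the hyperplane of $z$ misses the interior of the ball, then $\|\Phi_z\|\le2r$. On the other hand, $\|\Phi_{(w,0)}\|$ grows linearly with the radius. So the hyperplane of $z_1$ meets the interior. Its bias is positive: flipping a negative bias increases the norm, and at $b=0$ the norm has positive derivative in $b$. The orbit $z_1,\dots,z_r$ therefore has distinct hyperplanes.

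Take $h^\circ=(1-\lambda r/\|f\|^2)f$. By symmetry, $g(z)=\langle f,\Phi_z\rangle/\|f\|^2\ge0$, which does not depend on $\lambda$. Maximality of $z_1$ gives
\[
1-g(z)\ge\frac{\|\Phi_z-f\|^2}{2\|f\|^2}.
\]
If $\Phi_z=f$, comparing kinks shows that $z$ or $-z$ is in the orbit, and the value at $x=0$ excludes $-z$. Near the orbit, the right side grows quadratically because $G\succ0$. This proves Assumption~\ref{ass:pop}, with $H$ independent of $\lambda$. Uniform non-degeneracy follows.

For $r=1$, choose a continuous $\chi$ that equals $2$ on $\Gamma_1$ and has $P[\chi\phi]=0$. Take $y=f(x)\pm\delta(\chi(x)+e_0)$, with $e_0$ uniform on $[-1,1]$. With the same $h^\circ$, the function $g$ changes by $O(\delta\|z-z_1\|^2)$, so Assumption~\ref{ass:pop} persists for small $\delta$. On $\Gamma_1$ the residual has the chosen sign.
\end{proof}

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

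\textbf{Step 1: transversality.}
It suffices to treat solutions with $\cC(p)$ in the interior of $\Ball(R)$, for each integer $R$. Condition on the number $N$ of hyperplanes that meet this ball. The coefficients $\ell=(m_j,b_j)_{j\le N}$ have a density on $\R^{N(d+1)}$.

Fix an integer $n\ge0$, index sets $\mathcal I_0,\dots,\mathcal I_n$, and values $\theta_{ij}\in\{0,1\}$ for $j\notin\mathcal I_i$. Minimizers $u_0,\dots,u_n$ with this pattern of incidences and separations satisfy
\begin{equation}\label{eq:kkt}
u_i-p-\sum_j\theta_{ij}m_j=0,\qquad \ell_j(u_i)=0\ \ (j\in\mathcal I_i),\qquad
\tfrac12\|u_i\|^2-p^\top u_i-\sum_j\theta_{ij}\ell_j(u_i)=\upsilon,
\end{equation}
where $\upsilon$ is the minimum value. Regard $\ell,p,\upsilon$, the $u_i$, and the $\theta_{ij}$ with $j\in\mathcal I_i$ as unknowns. There are $N(d+1)+d-n$ more unknowns than equations.

Consider a solution at which the $u_i$ are distinct and each family $(m_j)_{j\in\mathcal I_i}$ is linearly independent. We claim that the equations have independent differentials in each of two cases:
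\begin{enumerate}
\item[(a)] the $u_i$ have at most one affine dependency, up to scale;
\item[(b)] the $u_i$ are affinely independent, and one $\theta_{0j}$ with $j\in\mathcal I_0$ is held fixed.
\end{enumerate}
Take a vanishing combination of the differentials, with coefficients $\chi_i\in\R^d$, $\gamma_{ij}$ and $\alpha_i$ for the three groups of equations. The third group has zero derivative in the $u_i$ and $\theta_{ij}$. Varying $u_i$ gives $\chi_i=-\sum_{j\in\mathcal I_i}\gamma_{ij}m_j$, and varying $\theta_{ij}$ gives $\chi_i^\top m_j=0$. Hence $\chi_i$ and the $\gamma_{ij}$ vanish, except possibly for $i=0$ in case (b). Varying $\upsilon$ and $p$ gives $\sum_i\alpha_i=0$ and $\chi_0=-\sum_i\alpha_iu_i$. Varying $\ell_j$ by an affine function $\dot\ell$ gives
\[
\sum_i\alpha_i\theta_{ij}\dot\ell(u_i)=\gamma_{0j}\dot\ell(u_0)-\theta_{0j}\chi_0^\top\nabla\dot\ell,
\]
where $\gamma_{0j}=0$ for $j\notin\mathcal I_0$.

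In case (a), both $(\alpha_i)_i$ and $(\alpha_i\theta_{ij})_i$ are affine dependencies. So, for each $j$, $\theta_{ij}$ is constant on the support of $\alpha$. In case (b), take $\dot\ell(u_0)=0$. This gives $\sum_{i\ge1}\alpha_i(\theta_{ij}-\theta_{0j})\dot\ell(u_i)=0$, where the values $\dot\ell(u_i)$ are arbitrary, and the same conclusion follows. By \eqref{eq:foc}, the points indexed by the support of $\alpha$ then coincide. They are distinct and $\sum_i\alpha_i=0$, so $\alpha=0$. Then $\chi_0$ and the $\gamma_{0j}$ vanish too, which proves the claim.

\textbf{Step 2: regularity.}
By Carath\'eodory's theorem, $\bar u$ is a convex combination, with positive weights, of affinely independent minimizers $u_0,\dots,u_n$. If the solution is not regular, then either there is another minimizer, or some $\theta_{ij}$ with $j\in\mathcal I_i$ equals $0$ or $1$. Apply case (a) with $n+2$ points, or case (b). Either way, the solution of \eqref{eq:kkt} lies on a manifold of dimension $N(d+1)+d-n-1$. The weights add $n$ dimensions. So the irregular pairs $(\ell,\eta)$ lie in countably many smooth images of manifolds of dimension $N(d+1)+d-1$, and they form a null set.

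\textbf{Step 3: the derivative.}
At a regular solution, let $p'$ be near $p$. The only minimizer of $V(u)-p'^\top u$ near $u_i$ is
\begin{equation}\label{eq:local}
u_i+\Pi_i(p'-p),
\end{equation}
because the multipliers in \eqref{eq:foc} absorb the normal component of $p'-p$. The set $\cC(p')$ consists of some of these points. If $p'=p(\eta')$ with $\eta'$ near $\eta$, it consists of all of them, since $\bar u$ lies in no proper face of the simplex.

Differentiating the equality of their values gives $\Pi\,dp=0$. Differentiating $\bar u=\sum_i\pi_iu_i$ then gives $(I-\Pi)\,d\bar u=W\,dp$. Together with $d\eta=d\bar u+dp$, this is \eqref{eq:D}. The trace formula follows from $D-\Pi=W(I-D)$ and $\Pi(I-D)=0$. \qed

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

The measure $\Q_0$ is a product over $k$, so we take $r=1$. Put $\sigma=\varsigma/\lambda$. Uniform non-degeneracy gives the following, with constants independent of $\sigma$. The mass of $\nu$ is bounded. There is $c_1>0$ with $\nu(|v^\top v'|\ge5c_1)\ge c_1$ for every unit vector $v'$. Given the hyperplanes, the marks are independent, with densities at most $C/\sigma$ and second moments at most $C\sigma^2$.

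Let $L=\lceil\sigma^3\rceil$ and $R=\sigma^{1/(10d+10)}$. By Lemma~\ref{lem:growth}, Markov's inequality and Poisson tail bounds, the following hold with probability tending to one:
\begin{itemize}
\item $|V(u)-\frac12u^\top Hu|\le\sigma^{-1/4}(L^2+\|u\|^2)$ for all $u$;
\item $V$ is $\sigma^7$-Lipschitz on $\Ball(\sigma^5)$;
\item each ball of radius $2R$ centered in $\Ball(\sigma^5)$ meets at most $CR$ hyperplanes.
\end{itemize}

\textbf{Step 1: there are few near-minimizers.}
Let $\mathcal S_p$ be the set where $V(u)-p^\top u$ is within $\sigma^{3/4}$ of its minimum. For $\|p\|\le\sigma^4$, it lies in $\Ball(C\sigma^4)$. We claim that there is a constant $N_0$ such that, with probability tending to one, every such $\mathcal S_p$ is covered by $N_0$ balls of radius $R$ centered in $\mathcal S_p$.

For each lattice point $o\in\Ball(\sigma^5)$ and each dyadic $\varrho\in[R/8,\sigma^5]$, cover the shell $\{\varrho\le\|u-o\|\le2\varrho\}$ by boundedly many \emph{test balls} of radius $c_1\varrho$ centered in the shell. Consider the hyperplanes that separate a given test ball from $o$, stay at distance at least $c_1\varrho$ from that ball, and have distance between $2c_1\varrho$ and $3c_1\varrho$ from $o$. Their total intensity is at least $c_1^2\varrho$. So, outside an event of probability $\sigma^Ce^{-c_0R}$, every test ball has such a hyperplane. We select one without looking at the marks.

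Fix a large constant $\Lambda$. Any set of diameter $\delta$ can be divided into $C_1=C_1(d,\Lambda)$ parts of diameter at most $\delta/\Lambda$. Suppose that $\mathcal S_p$ contains more than $C_1^n$ points at mutual distance at least $R$. Pass $n$ times to the most populous part. This gives nested sets whose diameters are at least $R$ and drop by a factor $\Lambda$ or more at each step. Choose a point of the last set, and let $o$ be a nearest lattice point. Each of the nested sets has a point whose distance from $o$ is comparable to its diameter. If $\Lambda$ is large enough, we obtain test balls $\mathcal B_1,\dots,\mathcal B_n$ that meet $\mathcal S_p$, with scales satisfying $3\varrho_{i-1}<2c_1\varrho_i$.

Let $V_o(u)=V(u)-V(o)-\nabla V(o)^\top(u-o)$. The function $V(u)-p^\top u$, minus its minimum, equals $V_o$ minus an affine function whose coefficients are at most $\sigma^C$. Round these coefficients. We obtain an affine function $\ell$, from a deterministic family of size $\sigma^C$, such that
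\begin{equation}\label{eq:ties}
|Y_i|\le2\sigma^{3/4}\quad\text{for }i=1,\dots,n,\qquad\text{where } Y_i=\min_{\mathcal B_i}(V_o-\ell).
\end{equation}

Now fix $o$, $\ell$ and the test balls. Condition on the hyperplanes, and on all marks except those of the $n$ selected hyperplanes. The $i$th selected hyperplane does not separate any point of $\mathcal B_1,\dots,\mathcal B_{i-1}$ from $o$, so its mark does not affect $Y_1,\dots,Y_{i-1}$. On the other hand, $Y_i$ decreases in that mark at a rate of at least $c_1\varrho_i\ge1$. Integrating the marks in the order $n,n-1,\dots,1$ bounds the probability of \eqref{eq:ties} by $(C\sigma^{-1/4})^n$.

There are at most $\sigma^{C}(C\log\sigma)^n$ choices of $o$, $\ell$ and the balls, with $C$ independent of $n$. For a large constant $n$, the union bound tends to zero. This proves the claim with $N_0=C_1^n$.

\textbf{Step 2: averaging over a small cube.}
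Let $Q\subset\Ball(CL)$ be a cube of side $l=\sigma^{1/5}$. Let $(\bar u_0,p_0)$ be the solution at its center, so that $\|p_0\|\le\sigma^4$ by \eqref{eq:macro}. For a regular $\eta\in Q$, convexity of $V^*$ gives
\begin{align*}
\sum_i\pi_i\big(V(u_i)-p_0^\top u_i+V^*(p_0)\big)&=V^*(p_0)-V^*(p)+\bar u^\top(p-p_0)\\
&\le(\bar u-\bar u_0)^\top(p-p_0)\le d\,l^2 .
\end{align*}
Each bracket on the left is nonnegative, and $d\,l^3\le\sigma^{3/4}$ for large $\sigma$. So every $u_i$ with $\pi_i\ge1/l$ lies in $\mathcal S_{p_0}$.

Double the balls that cover $\mathcal S_{p_0}$, and intersect them with the closed cells of the arrangement. This gives at most $CR^d$ convex sets $O$, each of diameter at most $4R$. On $O$, the potential is $\frac12\|u\|^2$ plus an affine function. So the minimizer $u_O(p)$ of $V(u)-p^\top u$ over $O$ is the projection onto $O$ of a translate of $p$, and is the gradient of a convex function.

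After mollifying $u_O$, the divergence of $\eta\mapsto u_O(p(\eta))$ is the trace of a product of two positive semidefinite matrices. Passing to the limit gives $\operatorname{div}(u_O\circ p)\ge0$ almost everywhere. The divergence theorem gives $\int_Q\operatorname{div}(u_O\circ p)\,d\eta\le4dR\,l^{d-1}$.

Each $u_i\in\mathcal S_{p_0}$ belongs to some $O$ and lies in the interior of the corresponding doubled ball. For this $O$, \eqref{eq:local} gives $\tr(\Pi_i(I-D))=\operatorname{div}(u_O\circ p)$. The trace formula in Proposition~\ref{prop:regular} now yields
\[
l^{-d}\int_Q\tr(D-\Pi)\,d\eta\le\frac{d(d+1)+CR^{d+1}}{l}\le C\sigma^{-1/10}.
\]

\textbf{Step 3: conclusion.}
By \eqref{eq:macro}, the set $\{\eta:\bar u\in[0,L)^d\}$ lies in $\Ball(CL)$ and has volume $(1+o(1))L^d\det(I+H)$. Cover it by cubes as in Step 2. Apply \eqref{eq:cube} to $F=1-\tr(D-\Pi)/d\in[0,1]$, discarding the exceptional event. This gives $\E_{\Q_0}F\ge1-o(1)$. \qed

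\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

\textbf{Step 1: localization.}
This step is a standard certificate argument. Let $\mu^\circ=\sum_ks_ka_k\delta_{z_k}$, $\Delta=h_{\hat\mu}-h^\circ$ and $g_M(z)=\lambda^{-1}P_M[e\,(z^\top\tx)_+]$. Applying \eqref{eq:vc} to the coordinates of $e\,\tx\one\{z^\top\tx>0\}$ shows that $g_M-g$ has Lipschitz constant $O_P(M^{-1/2})$ on $\R^{d+1}$.

View $|\hat\mu|$ as a measure on signed directions $(s,z)$. Its mass is $O_P(1)$. Let $\delta(s,z)$ be the distance to the nearest $(s_k,z_k)$, and let $a_k'$ be the mass of the points nearest to $(s_k,z_k)$. Put
\[
X=\sum_k|a_k'-a_k|+\Big(\int\delta^2\,d|\hat\mu|\Big)^{1/2}.
\]
The inequality $J_M(\hat\mu)\le J_M(\mu^\circ)$ gives
\[
\frac{P_M\Delta^2}{2\lambda}+\int(1-sg(z))\,d|\hat\mu|\le\int(g_M-g)\,d(\hat\mu-\mu^\circ)\le O_P(M^{-1/2})\,X .
\]
We have $1-sg(z)\ge c_0\delta^2$. The function $\Delta$ differs from $\sum_ks_k(a_k'-a_k)(z_k^\top\tx)_+$ by at most $C\int\delta\,d|\hat\mu|$, and $G_M=P_M[\phi\phi^\top]\to G\succ0$. Hence $X^2$ is at most $O_P(1)$ times the left side. It follows that $X$, $\|\Delta\|_\infty$ and the Lipschitz constant of $\hat g-g$ are all $O_P(M^{-1/2})$.

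A contact point $z$ is therefore close to some $z_k$, and $s_k\hat g(z)=1\ge s_k\hat g(z_k)$. Thus
\[
c_0\|z-z_k\|^2\le s_k\big(g(z_k)-g(z)\big)\le O_P(M^{-1/2})\,\|z-z_k\|.
\]
This gives \eqref{eq:rep}, with $\hat\cC_k\subset\Ball(O_P(\sqrt M))$ and $\hat a_k-a_k=O_P(M^{-1/2})$.

\textbf{Step 2: exact optimality conditions.}
The hyperplanes of the last $M-M'$ samples miss the windows, except with probability $O(M^{-2/5}\log M)$. We work on this event. Put $\Psi_{kj}(u)=\|U_k^\top\tx_j\|\,\psi(v_{kj}^\top u,Mt_{kj})$ and, on the window,
\[
\hat V_k(u)=V_k^M(u)+\Big(M\sqrt{M^2+\|u\|^2}-M^2-\tfrac12\|u\|^2\Big)+\frac{s_k}\lambda\sum_j\Delta(x_j)\Psi_{kj}(u).
\]
Define $\hat p_k\in\R^d$ and $\beta_k\in\R$ by
\begin{equation}\label{eq:score}
\lambda^{-1}\sum_j\big(e_j-\Delta(x_j)\big)\phi(x_j)-M\mathbf z=(U_k\hat p_k+\beta_kz_k)_k .
\end{equation}
At $z=Mz_k+U_ku$ we have $(z^\top\tx_j)_+=\one\{z_k^\top\tx_j>0\}\,z^\top\tx_j+\Psi_{kj}(u)$, and therefore
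\[
M\big(\|z\|-s_k\hat g(z)\big)=\hat V_k(u)-\hat p_k^\top u-M\beta_k .
\]
So $\hat\cC_k$ is the set of minimizers of $\hat V_k(u)-\hat p_k^\top u$ on the window, and the minimum value is $M\beta_k$.

Next, $\Delta(x_j)=\phi(x_j)^\top\hat\delta+\Delta_j'$, where
\[
\hat\delta_k=(\hat a_k-a_k)z_k+\frac{\hat a_kU_k\hat u_k}M,\qquad \Delta_j'=\frac1M\sum_ks_k\hat a_k\int\Psi_{kj}\,d\hat\pi_k .
\]
Let $\Xi=\sum_j(\lambda^{-1}e_j\phi(x_j)-\mathbf z)$, a centered sum by Lemma~\ref{lem:basic}, and let $\xi=\lambda U^\top G^{-1}\Xi$. Multiplying \eqref{eq:score} by $\lambda U^\top G^{-1}$ gives $A\hat u+B\hat p=\xi-\mathcal R$, where
\begin{equation}\label{eq:R}
\mathcal R=\big((\hat a_k-a_k)\hat u_k\big)_k+U^\top G^{-1}\Big[\lambda(\beta_kz_k)_k+M(G_M-G)\hat\delta+\sum_j\phi(x_j)\Delta_j'\Big].
\end{equation}

\textbf{Step 3: the terms of order one.}
Only $O_P(\sqrt M)$ hyperplanes meet $\Ball(O_P(\sqrt M))$. Only $o_P(\sqrt M)$ of them meet any ball of radius $o_P(\sqrt M)$ inside it. To see the latter, cover the large ball by finitely many balls of radius $\epsilon\sqrt M$. By Chebyshev's inequality, with high probability each of their doubles meets at most $C\epsilon\sqrt M$ hyperplanes.

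In particular, $\hat V_k-V_k^M$ is $O_P(1)$-Lipschitz on $\Ball(O_P(\sqrt M))$. By Lemmas~\ref{lem:growth} and~\ref{lem:basic}, $M^{-1}\hat V_k(\sqrt M\,u)\to\frac12u^\top H_ku$ locally uniformly, in probability. Comparing a minimizer with the points at distance $\sqrt M$ from it gives $\hat p_k=O_P(\sqrt M)$. The quadratic approximation then shows that $\hat\cC_k$ has diameter $o_P(\sqrt M)$, and that
\[
\hat p_k=H_k\hat u_k+o_P(\sqrt M),\qquad \beta_k=-\frac{\hat u_k^\top H_k\hat u_k}{2M}+o_P(1).
\]
The sum in \eqref{eq:R} has $O_P(\sqrt M)$ nonzero terms, which are uniformly $O_P(M^{-1/2})$. So $\mathcal R=O_P(1)$, and $\hat u=T^{-1}\xi+o_P(\sqrt M)$. By \eqref{eq:score}, also $M\hat\delta=\lambda G^{-1}(\Xi-UH\hat u)+o_P(\sqrt M)$. Thus $\hat u/\sqrt M$, $\sqrt M\hat\delta$ and $\sqrt M(\hat a_k-a_k)$ are fixed linear functions of $\Xi/\sqrt M$, up to $o_P(1)$.

Let $\mathcal F$ be the $\sigma$-field of the first $M'$ samples. Deleting the other samples changes $\Xi/\sqrt M$ and $\sqrt M(G_M-G)$ by $o_P(1)$. Evaluating the linear functions above on the first $M'$ samples gives $\mathcal F$-measurable approximations $\check u$, $\check\delta$ and $\check a$. Define $\check\Delta$, $\check\Delta_j'$ and $\check{\mathcal R}$ by substituting these approximations. In doing so, replace $\hat\pi_k$ by the point mass at $\check u_k$, replace $\beta_k$ by $-\check u_k^\top H_k\check u_k/(2M)$, and restrict all sums to $j\le M'$. Then $\|\Delta-\check\Delta\|_\infty$ and $\max_j|\Delta_j'-\check\Delta_j'|$ are $o_P(M^{-1/2})$. Hence $\mathcal R-\check{\mathcal R}=o_P(1)$.

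Similarly, put
\[
\check b_k=\frac{s_k}\lambda\sum_{j\le M'}\check\Delta(x_j)\nabla\Psi_{kj}(\check u_k)=O_P(1),
\]
using either one-sided gradient on a hyperplane. By the count at the start of this step, $\nabla(\hat V_k-V_k^M)=\check b_k+o_P(1)$ uniformly on any ball of radius $o_P(\sqrt M)$ about $\check u_k$. Items (i)--(iii) now hold with
\[
E_k(u)=\hat V_k(u)-V_k^M(u)-\check b_k^\top u,\qquad \tilde p=\hat p-\check b,\qquad \zeta_M=\xi-\check{\mathcal R}-B\check b .
\]

\textbf{Step 4: decoupling.}
Let $\X'$ be $\X$ with a fixed thin neighborhood of $\bigcup_k\Gamma_k$ removed, so that it has positive mass in each cell cut out of $\X$ by the $\Gamma_k$. On each cell, $e\phi(x)$ is a linear image of $e\tx$, which has a density on $\R^{d+1}$. The ranges of these linear maps span $\R^{r(d+1)}$, since $G\succ0$. So a sum with one term from each cell has a density. Prokhorov's theorem therefore applies to the summands of $\xi$, with or without conditioning on $x\in\X'$.

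The contribution of the last $M-M'$ samples to $\xi$ is independent of $\mathcal F$. In total variation, it is close to a Gaussian with covariance of order $\log M$. Adding an $\mathcal F$-measurable $O_P(1)$ vector to $\xi$ thus changes the joint law of $(\omega^M,\xi)$ by $o(1)$. It remains to prove (iv) with $\xi$ in place of $\zeta_M$.

Condition on the indices and values of the samples that appear in $\omega^M$. Each sample appears with probability $o(1)$. So the conditional mean of $\xi$ has variance $o(M)$, and Lindeberg's theorem shows that the conditional law of $\xi/\sqrt M$ converges weakly, in probability, to a fixed non-degenerate Gaussian.

Now condition further on which of the first $M'$ samples fall in $\X'$, and on the values of all the other samples. By Prokhorov's theorem, the law of $\xi/\sqrt M$ is then close in total variation to a translate of another fixed non-degenerate Gaussian. Mixtures of such translates have uniformly Lipschitz densities. For these mixtures, weak convergence implies pointwise convergence of the densities, and hence convergence in total variation. This proves (iv). \qed

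\section{Proof of Proposition~\ref{prop:palm}}\label{app:palm}

By Proposition~\ref{prop:reduce}(iv), we may assume that $\zeta_M/\sqrt M$ is independent of $\omega^M$ and has a Gaussian density $\varphi$. Choose $\Lambda$ and $C_1$ such that
\[
\det T\int_{\Ball(\Lambda)}\varphi(Tu)\,du\ge1-\epsilon,\qquad \Q(\|\zeta\|\le C_1)\ge1-\epsilon .
\]
First recenter $\omega^M$ at a \emph{deterministic} lattice point $n$. Three facts hold uniformly over $\|n\|\le\Lambda\sqrt M$.

\begin{enumerate}
\item[(a)] For fixed $R$, the marked hyperplanes that meet $\Ball(R)$ converge in total variation to those of $\omega$. Indeed, their intensities converge in $L^1$ by \eqref{eq:cont}. A sample contributes to one index $k$ with probability $O(1/M)$, and to two with probability $O(1/M^2)$, since the $\Gamma_k$ are distinct. The Poisson approximation of the binomial law gives the claim.

\item[(b)] By \eqref{eq:cont}, the mean of the recentered potential is $\frac12u^\top H_ku+o(1)\|u\|^2$ on its domain. By Lemma~\ref{lem:growth}, the lower bound required for confinement fails with arbitrarily small probability once $C_0$ is large. The same is true for $\omega$. We take $C_0\ge C_1$ so large that both probabilities are below $\epsilon\det T/\operatorname{vol}\Ball(C_1)$.

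\item[(c)] The vector $\nabla V^M(n)$ has mean $Hn+o(\sqrt M)$ and variance $O(\sqrt M)$. So, for some $\delta_M\to0$, we have $\|\nabla V^M(n)-Hn\|\le\delta_M\sqrt M$ with probability tending to one.
\end{enumerate}

Take $R$ so large that $C_0$-confined problems which agree on $\Ball(R)$ have the same solution. Given $\omega^M$, the recentered parameter has density
\[
M^{-rd/2}\,\varphi\Big(\frac{\zeta+An+B\nabla V^M(n)}{\sqrt M}\Big)=(1+o(1))\,M^{-rd/2}\,\varphi\Big(\frac{Tn}{\sqrt M}\Big)
\]
for $\|\zeta\|\le C_1$, on the event in (c). The integer part of the solution equals $n$ exactly when the recentered solution has $\bar u\in[0,1)^{rd}$.

Let $\mathcal E$ be any event that depends on $\zeta$ and on the marked hyperplanes meeting $\Ball(R)$. Consider the probability that the integer part equals $n$, that the event in (c) occurs, and that $(\omega',\zeta')$ is $C_0$-confined and lies in $\mathcal E$. By (a), (b) and the definition \eqref{eq:Q}, it is at least
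\[
M^{-rd/2}\,\varphi(Tn/\sqrt M)\,\det T\,\big(\Q(\mathcal E)-3\epsilon-o(1)\big),
\]
uniformly in $n$ and $\mathcal E$. These events are disjoint for different $n$. Summing over $n$ produces a Riemann sum, and the total is at least $\Q(\mathcal E)-4\epsilon-o(1)$.

Since this holds for all $\mathcal E$, there is a coupling under which, with probability at least $1-4\epsilon-o(1)$, the two local problems agree, $(\omega',\zeta')$ is confined, and the event in (c) occurs. The problem $(\omega,\zeta)$ is confined with $\Q$-probability at least $1-2\epsilon$. Item (iii) follows from (c) and $\zeta_M=\zeta'+An+B\nabla V^M(n)$, after enlarging $\delta_M$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof. \qed

\end{document}
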